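# Score-Based Learning with Slow Forgetting: The Exact Stability Threshold in Multi-Player Finite Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based learning plays the softmax of a weighted sum of past advantages. With exponentially decaying weights, it can start to oscillate when the temperature $\epsilon$ is lowered. We determine how far the temperature can be lowered when the weights are an arbitrary function of age, shared by all players. Every finite game has a critical temperature $\epsilon_c$, which ends the high-temperature range where the regularized equilibrium is unique and Lipschitz in the reference policy. For $\epsilon>\epsilon_c$, all nonnegative nonincreasing weights bounded by $\delta/\text{age}$ make the instantaneous policy converge globally, where $\delta>0$ depends on the game and on $\epsilon$. No monotonicity, concavity or potential is assumed. For $\epsilon<\epsilon_c$, every summable weighting, even a signed one, has an unstable rest point for some reference policy. When $\epsilon_c=0$, as on an open set of three-player games, a game-dependent weighting converges to an exact sequential equilibrium. Finally, among general maps with a given margin of uniqueness, the number of rounds that slow forgetting needs is optimal for linear-span methods, up to a constant factor in the exponent.

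## 1 Introduction

### 1.1 Background

Two-player zero-sum games with imperfect information can be solved by learning, either through average policies [2] or through regularized instantaneous policies [3, 4]. Beyond that class, simple learning rules often cycle. They do so in the games of Shapley [5] and Jordan [6], although each has only one equilibrium. Hart and Mas-Colell [7] proved that this cannot be repaired by smooth uncoupled dynamics whose only state is the current policy. Uniqueness of an equilibrium is therefore not usually regarded as a reason to expect that it can be learned.

### 1.2 Recent Works

Exponentially discounted scores converge in potential games [9], in weighted zero-sum polymatrix games [10], and in hypomonotone games at a high enough temperature [8]. Spectral thresholds for logit fixed points are studied in [11]. Lu, Zhu and Zhao [1] carried the approach to multi-player imperfect-information games with their exponential-decay dynamic, IESL. They proved convergence when the temperature exceeds a local hypomonotonicity constant. They also observed an onset of oscillation in Leduc poker, and described a trade-off between convergence and accuracy.

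Other devices reach further. Player-dependent time scales handle the Shapley and Jordan games [12]. Higher-order dynamics can stabilize a given mixed equilibrium locally [13, 14]. Randomized search finds equilibria of generic games [15], and time-varying negative step sizes repair gradient descent-ascent in convex-concave problems [16].

Several ingredients of this paper have precedents. Power-law memory enlarges the stability region of a linear system [17]. Averaging several decay rates damps oscillation in optimization [18]. Solving an equation through small parameter increments is the classical continuation method [19], which [23] applies to logit equilibria. Our main estimate resembles the Privalov–Zygmund estimates for Hölder functions [20], and our lower bound uses the conformal-mapping method for matrix iterations [21].

### 1.3 Motivations & Contributions

The trade-off in [1] raises a question: does the threshold belong to the game, or to the exponential shape of the memory? We separate the two. Exponential memory becomes unstable when an eigenvalue of the linearized advantage map has *real part* above the temperature. Slowly decaying memory is obstructed only by *real eigenvalues*. We prove this for the nonlinear dynamic and from arbitrary initial conditions.

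Our results are as follows.

- **An exact threshold.** Above the critical temperature, every sufficiently slow nonincreasing memory gives global convergence. Below it, no summable memory shared by the players is stable for all reference policies (**Theorem 1**).
- **Exact equilibria.** If the critical temperature is zero, a game-dependent memory gives convergence to a sequential equilibrium (**Theorem 2**). We characterize the polymatrix games with this property (**Proposition 1**).
- **A condition on one branch.** If learning starts with empty memory, the eigenvalue condition is needed only along one branch of rest points (**Theorem 3**).
- **Optimal speed.** For general maps with a prescribed margin of uniqueness, one integral determines the logarithm of the number of rounds that linear-span methods need, up to constants. Slow forgetting attains this bound (**Theorem 4**).

## 2 Preliminaries

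### 2.1 Game Description & Useful Notations

We use the model of [1]. There are $n$ players, finitely many states and observations, a finite action set $A$, a horizon $T$, and a discount factor $\gamma\in(0,1]$. Players move simultaneously, and rewards are arbitrary. An information set $x$ of a player is the sequence of her own observations and actions. We keep only the information sets that have positive probability under fully mixed policies.

For a fully mixed joint policy $\pi$, let $\mathrm{Adv}^i_\pi(h,a)$ be player $i$'s advantage of action $a$ at the global history $h$. Her local advantage is

$$w(\pi)(x,a)=\sum_{h\in x}\Pr(h\mid x,\pi)\,\mathrm{Adv}^i_\pi(h,a).$$

Adding a constant to the scores at an information set does not change the policy. We therefore work in the space $E$ of vectors $z(x,a)$ with $\sum_a z(x,a)=0$ for every $x$, under the maximum norm. Let $\sigma(z)(x,a)\propto e^{z(x,a)}$ be the softmax. The *advantage map* $F:E\to E$ sends $z$ to $w(\sigma(z))$, minus its arithmetic mean over actions at each information set.

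### 2.2 Rest Points & Nash Equilibrium

**Definition 1.** Fix a temperature $\epsilon=1/\lambda>0$ and a *prior* $b\in E$. A *rest point* is a solution of

$$z=b+\lambda F(z).\tag{1}$$

The policy $\sigma(b)$ is the reference policy of the regularization. For $b=0$, the solutions give the rest policies of IESL, which are the logit agent quantal response equilibria [22]. Every $z\in E$ is a rest point for some prior.

**Lemma 1.**

(a) *The map $F$ is smooth, and $F$ and $DF$ are bounded on $E$.*

(b) *If $\|z-b-\lambda F(z)\|\le R$, then no player gains more than $T(\log|A|+2\|b\|+2R)/\lambda$ by deviating from $\sigma(z)$. This holds both from the start of the game and conditionally on any of her information sets.*

See Appendix A.1 for the proof. NashConv, the sum of the players' best gains, is at most $n$ times this bound. Part (b) is the deviation estimate of [1], without its concavity assumption.

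## 3 Dynamic Construction

### 3.1 Critical Temperature

**Definition 2.** Let $\mathcal J$ be the closure of $\{DF(z):z\in E\}$, which is compact. The *critical temperature* $\epsilon_c$ is the largest positive real eigenvalue of a matrix in $\mathcal J$. It is $0$ if there is no such eigenvalue.

The next notion measures how far equation (1) is from having two solutions.

**Definition 3.** A *profile* is a positive $\tfrac12$-Lipschitz function $\rho$ on $[0,\lambda]$ or $[0,\infty)$. A map $F$ has *margin* $\rho$ if, for all $z,z'$ and all $\mu$ in that interval,

$$\|z-z'-\mu(F(z)-F(z'))\|\ \ge\ \rho(\mu)\,\|F(z)-F(z')\|.\tag{2}$$

**Lemma 2.** *For a finite game and $\epsilon=1/\lambda$, the following are equivalent.*

(a) *$\epsilon>\epsilon_c$.*

(b) *At each temperature $\epsilon'\ge\epsilon$, every prior has exactly one rest point, and this point is a Lipschitz function of the prior.*

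(c) *$F$ has some margin on $[0,\lambda]$.*

Appendix A.2 contains the proof.

### 3.2 Main Dynamic

A *kernel* is a real sequence $k_1,k_2,\dots$, where $k_j$ is the weight of an advantage observed $j$ rounds ago. We study

$$z_t=b+\sum_{j\ge1}k_jf_{t-j},\qquad f_t=F(z_t),\qquad \pi_t=\sigma(z_t)\qquad(t=0,1,2,\dots).\tag{3}$$

Each information set uses only its own past advantages. The *initial memory* $(f_s)_{s<0}$ is a bounded sequence, and we call it *empty* if it is zero. Kernels that are not absolutely summable are used only with empty memory.

Write $\Lambda_t=k_1+\dots+k_t$, with $\Lambda_0=0$. The *mass* $\sum_jk_j$ is the inverse temperature. For an absolutely summable kernel, a rest point $z^*$ is *stable* if $\sup_{t\ge0}\|f_t-F(z^*)\|$ tends to zero with $\sup_{s<0}\|f_s-F(z^*)\|$.

Discrete-time IESL with learning rate $\eta\in(0,1]$ has the kernel $k_j=\lambda\eta(1-\eta)^{j-1}$. An eigenvalue $\nu$ of $DF(z^*)$ gives it the multiplier $1+\eta(\lambda\nu-1)$. Thus IESL is unstable for every $\eta$ once $\operatorname{Re}\nu>\epsilon$.

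We instead spread the mass over many time scales.

**Definition 4.** A kernel is *admissible* for a profile $\rho$ if it is nonnegative and nonincreasing, every $\Lambda_j$ lies in the domain of $\rho$, and

$$jk_j\le\rho(\Lambda_{j-1})/20\qquad\text{for all }j\ge1.$$

The *fastest kernel* for $\rho$ with target mass $\lambda\in(0,\infty]$ is

$$k_j=\min\Big\{\frac{\rho(\Lambda_{j-1})}{20j},\ \lambda-\Lambda_{j-1}\Big\}.$$

Three examples will be useful.

- **Harmonic memory.** For the constant profile $20\delta$, the fastest kernel is $k_j=\delta/j$, cut off when its mass reaches $\lambda$.
- **Power-law memory.** For $\rho(\mu)=20\alpha(1+\mu)$ with $0<\alpha\le1/40$, the fastest kernel is $k_j=\frac\alpha j\prod_{i<j}(1+\frac\alpha i)$, cut off in the same way. These weights have order $j^{\alpha-1}$.
- **Several IESL scores.** Keep $K$ scores with halving learning rates, and play their average:

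$$y^m_{t+1}=y^m_t+2^{-m}(f_t-y^m_t)\quad(0\le m<K),\qquad z_t=b+\frac\lambda K\sum_{m<K}y^m_t.\tag{4}$$

The kernel of (4) satisfies $jk_j\le2\lambda/K$, because

$$\sum_m2^{-m}(1-2^{-m})^{j-1}\le2\int_0^1(1-\eta)^{j-1}\,d\eta=\frac2j.$$

Any initial scores in (4) are produced by an initial memory of length $K$, found by solving a Vandermonde system.

### 3.3 Intrinsic Relationship

The weight that a kernel places near age $d$ is measured by

$$\kappa_d=\sum_{j\ge1}k_j\min\{j/d,\,d/j\}^{1/2}.$$

**Lemma 3.** *An admissible kernel satisfies $\kappa_d\le\rho(\Lambda_d)/4$ for every integer $d\ge1$. The fastest kernel is admissible and has mass $\lambda$. If $\lambda<\infty$, its last nonzero term has index $N\le e^{21\ell}$, where*

$$\ell=\int_0^\lambda\frac{d\mu}{\rho(\mu)}.\tag{5}$$

Now compare two rounds that are $d$ apart. Much older memory is almost the same in both rounds, so it acts as a common prior. Much younger memory acts as an immediate response of strength about $\Lambda_d$. The two rounds therefore nearly solve the same equation (1) at inverse temperature $\Lambda_d$, and uniqueness forces them to be close. The next lemma makes this precise on all scales at once.

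Call a pair of rounds $0\le s<t$ *good* if (2) holds for $z_t,z_s$ with $\mu=\Lambda_{t-s}$. Define

$$H_t=\sup_{j\ge1}\frac{\|f_t-f_{t-j}\|}{\sqrt j}.$$

**Lemma 4.** *Run (3) with an admissible kernel, for any map $F$ on a normed space.*

(a) *Every good pair satisfies $\|f_t-f_s\|\le\frac14(H_t+H_s)\sqrt{t-s}$.*

(b) *Let $t\ge1$. Suppose that $\|f_s\|\le B$ for all $s\le t$, and that all pairs $(s,t')$ with $t'/2\le s<t'\le t$ are good. Then $H_t\le3B/\sqrt t$. If the initial memory is empty, then also $\|z_t-b-\Lambda_tf_t\|\le B\rho(\Lambda_t)$.*

For the opposite direction, write $\hat k(\zeta)=\sum_jk_j\zeta^j$.

**Lemma 5.** *Let $k$ be an absolutely summable kernel of mass $1/\epsilon$. A rest point $z^*$ is unstable if $DF(z^*)$ has an eigenvalue $\nu$ with $\nu\hat k(\zeta)=1$ for some complex $|\zeta|<1$. Such a $\zeta$ exists whenever $\nu$ is real and $\nu>\epsilon$.*

These three lemmas are proved in Appendices A.3–A.5.

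## 4 Convergence Analysis

### 4.1 The Exact Threshold

**Theorem 1.** *Consider any finite game and any temperature $\epsilon>0$.*

(i) *If $\epsilon>\epsilon_c$, there are $\delta,C>0$, depending only on the game and $\epsilon$, with the following property. Take any nonnegative nonincreasing kernel of mass $1/\epsilon$ with $k_j\le\delta/j$. For every prior, the unique rest point $z^*$ is stable, and (3) converges to it from every initial memory. If $B$ bounds both $F$ and the initial memory, then for $t\ge1$,*

$$\|z_t-z^*\|\le CB\sum_jk_j\min\{1,\sqrt{j/t}\}.$$

(ii) *If $\epsilon<\epsilon_c$, then every absolutely summable real kernel of mass $1/\epsilon$ has an unstable rest point for some prior.*

The proof is in Appendix A.6. In particular, rule (4) converges globally at any $\epsilon>\epsilon_c$ once $K\ge2/(\delta\epsilon)$.

Part (i) deduces global convergence from a pointwise condition on eigenvalues. For ordinary differential equations, the corresponding statement is the Markus–Yamabe conjecture, which is false in dimensions three and higher [24].

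### 4.2 Convergence to an Exact Equilibrium

A kernel of infinite mass cools the dynamic by itself, since only the mass $\Lambda_t$ is in use at round $t$.

**Theorem 2.** *Suppose $\epsilon_c=0$. There is a positive nonincreasing kernel, depending on the game, such that for every prior the policies $\pi_t$ started with empty memory converge to a sequential equilibrium. For $b=0$, this is the zero-temperature limit of the logit agent quantal response equilibria.*

The proof is in Appendix A.7.

### 4.3 Convergence along One Branch

The number $\epsilon_c$ involves all policies. A learner with a fixed prior and empty memory needs less.

**Theorem 3.** *Fix a game, a prior $b$, and $\bar\lambda\in(0,\infty]$. Let $z^*:[0,\bar\lambda]\to E$ be continuous, with $z^*(\lambda)$ solving (1) for every finite $\lambda$. Assume that for $0<\lambda\le\bar\lambda$, the matrix $DF(z^*(\lambda))$ has no real eigenvalue $\nu\ge1/\lambda$, where $1/\infty=0$.*

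*Then there are $\alpha_0,C>0$ such that the following holds for all $0<\alpha\le\alpha_0$ and all finite $\lambda\in(0,\bar\lambda]$. Power-law memory of mass $\lambda$ has length $N\le(1+\lambda)^{2/\alpha}$, and from empty memory it satisfies*

$$\|z_t-z^*(\lambda)\|\le C\sqrt{N/t},\qquad \mathrm{NashConv}(\pi_t)\le C\big(1/\lambda+\sqrt{N/t}\big)\qquad(t\ge N).$$

The proof is in Appendix A.8. When $\bar\lambda=\infty$, the hypothesis requires the branch to end at a fully mixed equilibrium. For a fixed game and fixed $\alpha$, NashConv then reaches $O(\epsilon)$ in a number of rounds polynomial in $1/\epsilon$. Conversely, by **Lemma 5**, no kernel stabilizes a point of the branch that has a real eigenvalue above $1/\lambda$.

### 4.4 Optimal Number of Rounds

The next result concerns general maps. Its bounds do not depend on the dimension.

**Theorem 4.** *Let $\rho$ be a profile on $[0,\lambda]$, define $\ell$ by (5), and write $R_t=\|z_t-b-\lambda F(z_t)\|$.*

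(i) *Let $F$ be any map with margin $\rho$ on a normed space. The fastest kernel, started with empty memory, gives $R_t\le6e^{21\ell}R_0/\sqrt t$ for $t\ge1$.*

(ii) *For every $t\ge1$ there is an affine map $F$ with margin $\rho$ on a finite-dimensional Euclidean space with the following property. For $b=0$, every sequence with $z_0=0$ and $z_s\in\operatorname{span}\{F(z_0),\dots,F(z_{s-1})\}$ has $R_0>0$ and*

$$R_s\ge(1-2te^{-2\ell/5})R_0\qquad\text{for all }s\le t.$$

The proof is in Appendix A.9. The worst-case number of rounds needed to halve the residual thus lies between $\frac14e^{2\ell/5}$ and $\lceil144e^{42\ell}\rceil$. The lower bound allows weights that are signed, time-varying and adaptive.

For example, let $F$ be $L$-Lipschitz on a Hilbert space. Suppose that the angle between $z-z'$ and $F(z)-F(z')$ is always at least $\vartheta\in(0,\pi/2]$. Monotonicity of $-F$ is the case $\vartheta=\pi/2$. The left side of (2) is at least $\sin\vartheta\cdot\max\{\|z-z'\|,\mu\|F(z)-F(z')\|\}$, so $F$ has margin $\frac12(1/L+\mu)\sin\vartheta$. The number of rounds is therefore polynomial in $1+L\lambda$, with degree $O(1/\vartheta)$, for every positive angle.

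## 5 Worked Examples

### 5.1 Comparison with IESL

A *support* $S$ chooses a nonempty set of actions at each information set. Fix one action $a_x$ in each chosen set. Let $U_S$ be the matrix whose columns are $e_{x,a}-e_{x,a_x}$ for the other chosen actions, and let $\dim S$ be the number of columns. With $W(\pi)$ the derivative of $w$ with respect to the policy, put

$$\Delta_S(\pi)=\det\big(-U_S^\top W(\pi)U_S\big).$$

An empty determinant equals $1$. The following criterion is in the spirit of the Gale–Nikaido theorem [25].

**Proposition 1.** *If $\Delta_S(\pi)\ge0$ for all supports $S$ and all fully mixed $\pi$, then $\epsilon_c=0$. The converse holds when the numbers $\Delta_S$ do not depend on $\pi$. This includes polymatrix games and their one-move versions with private types.*

The proof is in Appendix A.10. Weighted zero-sum polymatrix games pass this test, since the matrices in question become skew-symmetric after a positive scaling of rows.

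**An open set of games.** Take three players with two actions each. Let $p_j$ be the probability of player $j$'s first action, and let $M_{ij}$ be the derivative of player $i$'s payoff difference with respect to $p_j$. The diagonal of $M$ vanishes, and the $\Delta_S$ are the principal minors of $-M$. Hence $\epsilon_c=0$ if, at all policies, $\det M<0$ and $M_{ij}M_{ji}<0$ for $i\ne j$. This holds for all $2\times2\times2$ games near a polymatrix game with

$$M=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$

In these games $DF$ has zero trace and negative determinant, so it has an eigenvalue with positive real part. At every sufficiently low temperature, IESL is unstable for some prior. Slow forgetting converges globally at every temperature.

**Jordan's cycle.** Place an odd number $n\ge3$ of two-action players on a cycle. Each earns $1$ for differing from her successor. The eigenvalues of $DF$ are the solutions of

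$$\nu^n=-\prod_i2p_i(1-p_i).\tag{6}$$

Thus $\epsilon_c=0$, whereas IESL with $b=0$ is unstable for $\epsilon<\frac12\cos(\pi/n)$. We may also give the players independent private types that add constants to the payoffs of their own actions. The nonzero eigenvalues then satisfy (6) with each factor averaged over types, so again $\epsilon_c=0$.

**Shapley's game.** Actions are residues modulo $3$. Player 1 earns $1$ if $a_1=a_2$, and player 2 earns $1$ if $a_2=a_1+1$. The support $\{0,1\}\times\{0,2\}$ has $\Delta_S=-1$, so $\epsilon_c>0$. At the uniform equilibrium, the eigenvalues are $\pm\frac13e^{\pm i\pi/3}$, and IESL is unstable for $\epsilon<1/6$.

None of these eigenvalues is real. The implicit function theorem therefore applies to $(z-b-\lambda F(z))/(1+\lambda)=0$, uniformly over $\lambda\in[0,\infty]$. It shows that **Theorem 3** applies with $\bar\lambda=\infty$ to all nearby games and all priors near $0$.

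**A unique rest point that no kernel stabilizes.** Let three players choose $a_i=\pm1$, with payoffs $a_1(a_2-2a_3)$, $a_1a_2$ and $a_2a_3/8$. Writing $m_i=\tanh z_i$ for the mean actions gives

$$F=(m_2-2m_3,\ m_1,\ m_2/8).$$

Let $b=0$ and $\epsilon\le1/8$. At a rest point, $m_2>0$ would imply $2m_3\ge2\tanh m_2>m_2$, hence $m_1<0$ and then $m_2<0$. The case $m_2<0$ is symmetric, so $z=0$ is the only rest point. Its characteristic polynomial $\nu^3-\nu+\frac14$ has a root in $(\frac12,1)$, and **Lemma 5** applies. Uniqueness for a single prior and temperature is therefore not enough.

### 5.2 Effect of $\epsilon$ on the Length of Memory

Long memory is necessary in actual games, even when $\epsilon_c=0$.

**Proposition 2.** *Consider Jordan's cycle without types. Suppose that a nonnegative kernel of mass $1/\epsilon$ makes the rest point stable for every prior. If its first $t$ terms carry at least half of its mass, then $t\ge\frac14(8\epsilon)^{-n/2}$.*

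The proof is in Appendix A.11.

## 6 Conclusion

### 6.1 Overview

Score-based learning can be made globally convergent throughout the high-temperature range in which its rest point is unique and Lipschitz in the prior. It suffices to forget slowly, for instance by averaging IESL scores with different learning rates. Within that range, the trade-off between accuracy and convergence becomes a trade-off between accuracy and time. Below it, no shared summable kernel is stable for all priors.

### 6.2 Limitation & Future Work

The constants $\delta$ and $\alpha_0$ depend on the game, and the required memory can be exponentially long. The lower bound of **Theorem 4** is for general maps, so particular games may be much easier. The case $\epsilon=\epsilon_c$ is not decided. Below $\epsilon_c$, an unstable rest point does not exclude convergence to another one, and kernels that differ between players may do better. We report no experiments. Computing the eigenvalues along the branch in Leduc poker would show whether **Theorem 3** removes the oscillation reported in [1].

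## Appendix A: Proofs

Throughout, $G_\mu(z)=z-\mu F(z)$. For a game, $L>0$ is a Lipschitz constant of $F$, and $B$ bounds $F$ and the initial memory.

### A.1 Proof of Lemma 1

(a) The derivative of $\log\sigma(z)(x,a)$ is bounded on $E$. The probability of a history is a constant times a product of at most $nT$ policy entries. Each nonzero posterior $\Pr(h\mid x,\sigma(z))$ is therefore smooth with bounded logarithmic derivative. Since it lies in $[0,1]$, its derivative is bounded as well. The advantages $\mathrm{Adv}^i_\pi(h,a)$ are polynomials in $\pi$, and (a) follows.

(b) Let $\pi=\sigma(z)$, fix $x$, and put

$$\psi(v)=\max_av(x,a)-\sum_a\pi(x,a)v(x,a).$$

Bounding the maximum by $\log\sum_ae^{z(x,a)}$ shows that $\psi(z)$ is at most the entropy of $\pi(x,\cdot)$, and so at most $\log|A|$. The function $\psi$ is $2$-Lipschitz and ignores constants. Since $\sum_a\pi(x,a)w(\pi)(x,a)=0$,

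$$\lambda\max_aw(\pi)(x,a)=\psi(\lambda F(z))\le\log|A|+2\|b\|+2R.$$

By the performance-difference identity [1, Lemma 1], the gain of a deviating player $i$ is

$$\mathbb E\sum_\tau\gamma^\tau\mathrm{Adv}^i_\pi(h_\tau,a^i_\tau),$$

with the expectation taken under the deviation. Her own action probabilities contribute the same factor to all histories in one of her information sets. The deviation therefore leaves her posteriors unchanged. Her action is also independent of the history given her information set.

Each advantage in the sum may thus be replaced by $w(\pi)(x^i_\tau,a^i_\tau)$, and there are at most $T$ terms. The same argument applies from any information set. ∎

### A.2 Proof of Lemma 2

(a)⇒(b). For $\mu\in[0,\lambda]$ and $J\in\mathcal J$, the matrix $I-\mu J$ is invertible. Its inverse is uniformly bounded by compactness. Thus $G_\mu$ is a local diffeomorphism, and it is proper because $F$ is bounded. By Hadamard's theorem, a proper local diffeomorphism of a finite-dimensional vector space is a global one. Its inverse has bounded derivative, so it is Lipschitz.

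(b)⇒(c). Define

$$r(\mu)=\inf_{F(z)\ne F(z')}\frac{\|G_\mu(z)-G_\mu(z')\|}{\|F(z)-F(z')\|},\tag{7}$$

with $\inf\emptyset=\infty$. Then $r(\mu)\ge1/(L\operatorname{Lip}G_\mu^{-1})>0$. Each ratio in (7) is $1$-Lipschitz in $\mu$. Hence $\frac12\min\{1,r\}$ is a profile, and $F$ has this margin.

(c)⇒(a). Differentiating (2) and taking limits gives $\|v-\mu Jv\|\ge\rho(\mu)\|Jv\|$ for all $J\in\mathcal J$. If $Jv=\nu v$ with $v\ne0$ and real $\nu\ge\epsilon$, this fails at $\mu=1/\nu$. ∎

### A.3 Proof of Lemma 3

Write $\rho_j=\rho(\Lambda_j)$. From $0\le k_j\le\rho_{j-1}/(20j)$ we get

$$\Big|\frac{\rho_j}{\rho_{j-1}}-1\Big|\le\frac1{40j},\qquad\Big|\log\frac{\rho_j}{\rho_{j-1}}\Big|\le\frac1{39j}.\tag{8}$$

Put $\theta_j=\min\{j/d,d/j\}$. Summing (8) gives $\rho_{j-1}\le e^{1/39}\theta_j^{-1/39}\rho_d$. With $\beta=\frac12-\frac1{39}$, comparison with integrals gives

$$\kappa_d\le\frac{e^{1/39}\rho_d}{20}\sum_j\frac{\theta_j^\beta}j\le\frac{e^{1/39}\rho_d}{20}\cdot\frac2\beta<\frac{\rho_d}4.$$

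The fastest kernel also satisfies (8), so $\rho_j/(j+1)\le\rho_{j-1}/j$. Both entries of its defining minimum are therefore nonincreasing, and it is admissible.

If its partial sums stayed bounded and never reached $\lambda$, then $\rho_j$ would be bounded below and $k_j=\rho_{j-1}/(20j)$ for all $j$. This contradicts the divergence of the harmonic series. Hence its mass is $\lambda$, and $N$ is finite when $\lambda$ is.

For $j<N$ we have $k_j=\rho_{j-1}/(20j)$, and $\rho\le\frac{41}{40}\rho_{j-1}$ on $[\Lambda_{j-1},\Lambda_j]$. This interval contributes at least $1/(21j)$ to $\ell$. Summing over $j<N$ gives $\ell\ge(\log N)/21$. ∎

### A.4 Proof of Lemma 4

Each $H_t$ is finite because the initial memory is bounded.

(a) Let $d=t-s$. From (3),

$$z_t-z_s=\sum_{j\le d}k_jf_{t-j}-\sum_{j\ge1}(k_j-k_{j+d})f_{s-j}.$$

The kernel is nonincreasing and $\kappa_1<\infty$, so $k_j\to0$. The coefficients of each sum are therefore nonnegative and add up to $\Lambda_d$. Consequently,

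$$z_t-z_s-\Lambda_d(f_t-f_s)=\sum_{j\le d}k_j(f_{t-j}-f_t)-\sum_{j\ge1}(k_j-k_{j+d})(f_{s-j}-f_s).\tag{9}$$

The first sum has norm at most $H_t\sum_{j\le d}k_j\sqrt j\le H_t\kappa_d\sqrt d$. For the second, shifting the index in the partial sums gives

$$\sum_j(k_j-k_{j+d})\sqrt j\le\sum_jk_j\Big(\sqrt j-\sqrt{(j-d)_+}\Big)\le\sum_jk_j\min\Big\{\sqrt j,\frac d{\sqrt j}\Big\}=\kappa_d\sqrt d.$$

So the second sum has norm at most $H_s\kappa_d\sqrt d$. For a good pair, the left side of (9) has norm at least $\rho(\Lambda_d)\|f_t-f_s\|$. **Lemma 3** now gives (a).

(b) We use induction on $t$. A lag $j>t/2$ satisfies

$$\frac{\|f_t-f_{t-j}\|}{\sqrt j}\le\frac{2\sqrt2B}{\sqrt t}\le\frac{3B}{\sqrt t}.$$

This covers all lags when $t=1$. For a lag $j\le t/2$, the round $s=t-j$ is at least $t/2$, so $H_s\le3\sqrt2B/\sqrt t$ by induction. Part (a) then gives

$$H_t\le\max\Big\{\frac{3B}{\sqrt t},\ \frac14\Big(H_t+\frac{3\sqrt2B}{\sqrt t}\Big)\Big\}.$$

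Either alternative implies $H_t\le3B/\sqrt t$.

With empty memory, $z_t-b-\Lambda_tf_t=\sum_{j\le t}k_j(f_{t-j}-f_t)$. Its norm is at most $3B\kappa_t\le B\rho(\Lambda_t)$. ∎

### A.5 Proof of Lemma 5

We use the following instability theorem [26, Theorem 5.1.5]. Let $\Phi$ be a continuous map on a real Banach space with

$$\Phi(u^*+u)=u^*+Mu+O(\|u\|^2),$$

where $M$ is a bounded linear operator. If $M$ has spectral radius greater than $1$, then $u^*$ is Lyapunov unstable.

On bounded $E$-valued sequences, one round of (3) is the map

$$\Phi(u_1,u_2,\dots)=\Big(F\big(b+\textstyle\sum_jk_ju_j\big),\,u_1,\,u_2,\dots\Big).$$

The constant sequence $F(z^*)$ is a fixed point, and the required expansion holds because $F$ is smooth.

Suppose $DF(z^*)v=\nu v$ with $v\ne0$, and $\nu\hat k(\zeta)=1$. Then $\zeta\ne0$, and $u_j=\zeta^jv$ is an eigenvector of the complexified derivative with eigenvalue $1/\zeta$. This proves instability.

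Finally, $\hat k$ is real and continuous on $[0,1]$, with $\hat k(0)=0$ and $\hat k(1)=1/\epsilon$. If $\nu>\epsilon$, it takes the value $1/\nu$ in $(0,1)$. ∎

### A.6 Proof of Theorem 1

(i) Let $\lambda=1/\epsilon$. By **Lemma 2**, $F$ has a margin on $[0,\lambda]$. Its minimum $\rho_0>0$ is a constant margin. Set $\delta=\rho_0/20$. The kernels in the statement are then admissible, and all pairs are good. By **Lemma 4** and the bound $\|f_t-f_{t-j}\|\le2B$,

$$\|G_\lambda(z_t)-b\|=\Big\|\sum_jk_j(f_{t-j}-f_t)\Big\|\le3B\sum_jk_j\min\{1,\sqrt{j/t}\}.$$

The right side tends to zero by dominated convergence. Since $z^*=G_\lambda^{-1}(b)$, the stated estimate holds with $C=3\operatorname{Lip}G_\lambda^{-1}$.

This convergence is uniform over initial memories within distance $1$ of the constant sequence $F(z^*)$. Each of the finitely many early rounds depends continuously on the initial memory. Together these facts give stability.

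(ii) Some $J\in\mathcal J$ has a real eigenvalue $\nu>\epsilon$. By **Lemma 5**, $1/\nu$ lies in the image of the open unit disk under $\hat k$. This image is open, because $\hat k$ is holomorphic and nonconstant.

Choose $z^*$ with $DF(z^*)$ so close to $J$ that the reciprocal of one of its eigenvalues also lies in this image. For the prior $b=z^*-F(z^*)/\epsilon$, the point $z^*$ is a rest point, and it is unstable by **Lemma 5**. ∎

### A.7 Proof of Theorem 2

By **Lemma 2**, the function $r$ in (7) is positive on $[0,\infty)$. Define

$$\rho(\mu)=\frac{\min\{1,r(\mu)\}}{6(1+\mu)^2}.$$

This is a profile, and $F$ has margin $\rho$. Use its fastest kernel with infinite mass, and let $z^*(\mu)=G_\mu^{-1}(b)$.

The triangle inequality and (7) give

$$\|z-z'\|\le\big(1+\mu/r(\mu)\big)\|G_\mu(z)-G_\mu(z')\|.$$

Hence **Lemma 4** yields

$$\|z_t-z^*(\Lambda_t)\|\le B\rho(\Lambda_t)\Big(1+\frac{\Lambda_t}{r(\Lambda_t)}\Big)\le\frac B{6(1+\Lambda_t)}\longrightarrow0.$$

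The policies $\sigma(z^*(\mu))$ and their posterior beliefs are bounded functions of $\mu$, definable in the real field with exponentiation. That structure is o-minimal [27], so each coordinate is eventually monotone and has a limit.

The limiting beliefs are consistent, since they come from fully mixed policies. By **Lemma 1**, the gain from deviating at any information set tends to zero. The limit is thus a sequential equilibrium, as observed for $b=0$ in [22]. Since $\sigma$ is Lipschitz, $\pi_t$ has the same limit. ∎

### A.8 Proof of Theorem 3

Consider the matrices

$$\frac1{1+\mu}I-\frac\mu{1+\mu}DF(z^*(\lambda')),\qquad0\le\mu\le\lambda'\le\bar\lambda.$$

They form a compact family, including the limits at infinity when $\bar\lambda=\infty$. By hypothesis they are invertible. Also, $DF$ is uniformly continuous near the compact branch. Integrating $DF$ along segments therefore gives $c_0,\xi>0$ such that

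$$\|G_\mu(z)-G_\mu(z')\|\ge c_0(1+\mu)\|z-z'\|\tag{10}$$

whenever $\mu\le\lambda'$ is finite and $z,z'$ lie within $\xi$ of $z^*(\lambda')$.

Choose $\alpha_0\le1/40$ so small that:

1. $20\alpha_0L\le c_0$;
2. $2\alpha_0B\le\xi/3$ and $20\alpha_0B/c_0\le\xi/3$;
3. $z^*(\mu)$ moves by at most $\xi/3$ when $\log(1+\mu)$ changes by at most $\alpha_0$.

The last requirement can be met because $z^*$ is continuous on the compact interval $[0,\bar\lambda]$. By the first, (10) implies (2) with $\rho(\mu)=20\alpha(1+\mu)$. **Lemma 3** gives $N\le(1+\lambda)^{21/(20\alpha)}$.

We prove by induction that $\|z_t-z^*(\Lambda_t)\|\le\xi/3$ and that all pairs $(s,t)$ with $t/2\le s<t$ are good. This holds at $t=0$, where $z_0=b=z^*(0)$.

Let $t\ge1$. If $t/2\le s<t$ or $s=t-1$, then

$$\log\frac{1+\Lambda_t}{1+\Lambda_s}\le\sum_{s<j\le t}\frac\alpha j\le\alpha.$$

So $z_s$ is within $2\xi/3$ of $z^*(\Lambda_t)$. The first identity in A.4, with $d=1$, gives $\|z_t-z_{t-1}\|\le2k_1B\le\xi/3$. Thus $z_t$ is within $\xi$ of $z^*(\Lambda_t)$. Since $\Lambda_{t-s}\le\Lambda_t$, inequality (10) shows that the required pairs are good.

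**Lemma 4** now gives $\|G_{\Lambda_t}(z_t)-b\|\le20\alpha B(1+\Lambda_t)$. Applying (10) to $z_t$ and $z^*(\Lambda_t)$ yields

$$\|z_t-z^*(\Lambda_t)\|\le20\alpha B/c_0\le\xi/3,$$

which completes the induction.

For $t\ge N$ we have $\Lambda_t=\lambda$. The bound $H_t\le3B/\sqrt t$ then gives $\|G_\lambda(z_t)-b\|\le3B\lambda\sqrt{N/t}$. The two stated estimates follow from (10) and **Lemma 1**. ∎

### A.9 Proof of Theorem 4

(i) All pairs are good. Since $F$ may be unbounded, we first bound the trajectory. Let $g=\|F(b)\|$, so that $H_0=g$ and $R_0=\lambda g$.

We claim that $H_t\le2g$ for all $t$. Suppose this holds before round $t\ge1$. By **Lemma 4**(a), a lag $j\le t$ contributes at most $(H_t+2g)/4$ to $H_t$. A lag $j>t$ contributes

$$\frac{\|f_t\|}{\sqrt j}\le\frac{\|f_t-f_0\|}{\sqrt t}+g\le\frac{H_t+g}4+g.$$

Thus $H_t\le(H_t+5g)/4$, which proves the claim.

Let $m=\sum_jk_j\sqrt j=\sqrt N\kappa_N$. By **Lemma 3**, $m\le\sqrt N\min\{\lambda,\rho(\lambda)/4\}$. Also,

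$$R_t=\Big\|\sum_jk_j(f_{t-j}-f_t)\Big\|\le mH_t.$$

Inequality (2) at $\mu=\lambda$ gives $\rho(\lambda)\|f_t-f_0\|\le R_t+R_0\le3gm$. Hence $\|f_t\|\le2g\sqrt N$ for all $t$. Applying **Lemma 4**(b) with this bound,

$$R_t\le\lambda\sqrt N\cdot\frac{6g\sqrt N}{\sqrt t}\le\frac{6e^{21\ell}R_0}{\sqrt t}.$$

(ii) Let $\mathcal D\subset\mathbb C$ be the union of the open disks with center $\mu$ and radius $\rho(\mu)$, for $\mu\in[0,\lambda]$. It is bounded and symmetric about the real axis. It retracts vertically onto an interval, so it is simply connected.

Let $\varphi$ be the conformal map from $\mathcal D$ onto the unit disk with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, it is real and increasing on $[0,\lambda]$.

For real $x$ and $\rho>0$, we have $x^2+\frac{25}{16}\rho^2\ge(\rho+|x|/2)^2$. The profile is $\frac12$-Lipschitz, so $\mu+\frac54i\rho(\mu)\notin\mathcal D$. Koebe's quarter theorem therefore gives

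$$\frac{\varphi'(\mu)}{1-\varphi(\mu)^2}\ge\frac1{4\operatorname{dist}(\mu,\partial\mathcal D)}\ge\frac1{5\rho(\mu)}.$$

Integration yields $\varphi(\lambda)\ge\tanh(\ell/5)\ge1-2e^{-2\ell/5}$.

Let $\Omega=\{1/u:u\in\partial\mathcal D\}$, a compact set. For a complex polynomial $p$ of degree at most $t$, the function $p(1/u)\varphi(u)^t$ extends holomorphically to $\mathcal D$. The maximum principle gives

$$\varphi(\lambda)^t|p(1/\lambda)|\le\max_\Omega|p|.$$

On this finite-dimensional space of polynomials, normed by $\max_\Omega|p|$, the dual unit ball is the absolutely convex hull of the evaluations at points of $\Omega$. Hence there are finitely many $\nu_i\in\Omega$ and $c_i\in\mathbb C$, with $\sum_i|c_i|\le1$, such that

$$\varphi(\lambda)^tp(1/\lambda)=\sum_ic_ip(\nu_i)\qquad\text{whenever }\deg p\le t.\tag{11}$$

Take one complex coordinate for each $i$, and regard the resulting space as a real Euclidean space. Set $J=\operatorname{diag}(\nu_i)$, $v_i=\sqrt{|c_i|}$ and $F(z)=v+Jz$. Then $0<\|v\|\le1$. Since $1/\nu_i\notin\mathcal D$, we have $|1-\mu\nu_i|\ge\rho(\mu)|\nu_i|$. Thus $F$ has margin $\rho$.

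By induction, $z_s=q(J)v$ for a polynomial $q$ of degree less than $s$, with $q=0$ when $s=0$. It follows that $R_s=\lambda\|p(J)v\|$, where $p(\nu)=1+(\nu-1/\lambda)q(\nu)$. For $s\le t$, identity (11) and the Cauchy–Schwarz inequality give $\varphi(\lambda)^t\le\|v\|\,\|p(J)v\|$. Since $R_0=\lambda\|v\|$ and $\|v\|\le1$,

$$R_s\ge\varphi(\lambda)^tR_0\ge(1-2te^{-2\ell/5})R_0.\qquad∎$$

### A.10 Proof of Proposition 1

Let $\pi=\sigma(z)$ and $X=\operatorname{diag}(\pi)$, and let $U$ be $U_S$ for the full support. Use the score differences $U^\top z=U^\top\log\pi$ as coordinates on $E$. The chain rule gives

$$\det(I-\lambda DF(z))=\frac{\det\big(U^\top(X^{-1}-\lambda W)U\big)}{\det(U^\top X^{-1}U)}.$$

Let $P$ be the incidence matrix between pairs $(x,a)$ and information sets. For any square matrix $Q$ indexed by these pairs,

$$\det(U^\top QU)=\det\begin{pmatrix}Q&-P\\P^\top&0\end{pmatrix}.$$

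To see this, change to the basis formed by the columns of $U$ and the vectors $e_{x,a_x}$. This change has determinant $\pm1$ and turns $P^\top$ into $(0\ \ I)$.

Take $Q=X^{-1}-\lambda W$, and expand the bordered determinant in the diagonal entries of $X^{-1}$. The coefficient of $\prod_{(x,a)\notin S}\pi(x,a)^{-1}$ is the bordered determinant of $-\lambda W$ restricted to $S$. It vanishes if $S$ misses an information set. Otherwise it equals $\lambda^{\dim S}\Delta_S(\pi)$, by the same identity.

Multiply the numerator and denominator by $\prod_{x,a}\pi(x,a)$. The denominator becomes the sum of the probabilities of all pure policies, which is $1$. Therefore

$$\det(I-\lambda DF(z))=\sum_S\lambda^{\dim S}\Delta_S(\pi)\prod_{(x,a)\in S}\pi(x,a).\tag{12}$$

If all $\Delta_S\ge0$, this is at least $1$ for every $\lambda\ge0$. The bound passes to $\mathcal J$, so $\epsilon_c=0$.

Conversely, suppose that the $\Delta_S$ are constant and one of them is negative. At a policy with exactly that support, the right side of (12) has a negative leading coefficient in $\lambda$. It is thus negative for some $\lambda>0$, and remains so at a nearby fully mixed policy. Since it equals $1$ at $\lambda=0$, it has a positive root there. Hence $\epsilon_c>0$.

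In polymatrix games, with or without private types, advantage differences are affine in $\pi$. The $\Delta_S$ are therefore constant in these games. ∎

### A.11 Proof of Proposition 2

By (6), every complex $\nu$ with $\nu^n\in[-2^{-n},0)$ is an eigenvalue of $DF$ at the rest point of some prior. Stability and **Lemma 5** imply that $(\hat k/2)^n$ omits $(-\infty,-1]$ on the open unit disk.

The function $4\zeta/(1-\zeta)^2$ maps the disk conformally onto the complement of that ray and fixes $0$. Since $\hat k(0)=0$, the Schwarz lemma gives

$$\Big|\frac{\hat k(\zeta)}2\Big|^n\le\frac{4|\zeta|}{(1-|\zeta|)^2}.$$

At $\zeta=1-1/(2t)$, we have $\hat k(\zeta)\ge\zeta^t\Lambda_t\ge\Lambda_t/2$. Hence $(\Lambda_t/4)^n\le16t^2$. Substituting $\Lambda_t\ge1/(2\epsilon)$ proves the claim. ∎
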